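# Dimension-Free Convergence of Regression-Adjusted Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression-adjusted approximate Bayesian computation when the number $d$ of summary statistics grows with the sample size. We prove that the adjusted posterior converges in total variation to a calibrated limit, under conditions that place no bound on $d$ and require neither a density nor a normal limit for the summaries. Dimension enters only through a lower bound on the bandwidth, which is determined by a trace. This bound cannot be weakened under our conditions, and it is also what allows the acceptance probability to tend to one. The regression can be estimated from $N$ accepted simulations whenever $N/d\to\infty$. With a growing family of sample averages as summaries, the method recovers the posterior given the full data.

Keywords: Approximate Bayesian computation; Bernstein–von Mises theorem; Effective dimension; Gaussian width; Local-linear regression.

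## 1. Introduction

Many models in genetics, ecology and economics are easy to simulate but have likelihoods that cannot be computed. Approximate Bayesian computation fits such a model by simulating parameter values together with data sets, and keeping those whose summary statistics fall near the observed ones.

Let $\theta\in\mathbb R^p$ have prior density $\pi$. Let $P_\theta$ be the distribution of a $d$-dimensional summary $S$ of a data set of size $n$, and let $s_{\rm obs}$ be its observed value. For a kernel $K$ and bandwidth $\varepsilon_n$, the retained pairs have distribution
$$
\Pi_\varepsilon(d\theta,ds)\propto \pi(\theta)K\{(s-s_{\rm obs})/\varepsilon_n\}\,P_\theta(ds)\,d\theta .
$$
The adjustment of Beaumont et al. (2002) replaces $\theta$ by $\theta^*=\theta-\beta_\varepsilon(S-s_{\rm obs})$. Here $\beta_\varepsilon$ is the slope in the least squares regression, with intercept, of $\theta$ on $S$ under $\Pi_\varepsilon$. We call the law of $\theta^*$ the adjusted posterior, and write $\theta^*_\varepsilon$ for its mean.

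Without adjustment, correct uncertainty statements need a bandwidth so small that almost every simulation is rejected (Frazier et al., 2018; Li & Fearnhead, 2018). Theorem 1 of Li & Fearnhead (2018) shows that adjustment removes this difficulty. It assumes that $d$ is fixed, that the density of $S$ is close to a normal density with scale $1/a_n$, and that $\varepsilon_n=o(a_n^{-3/5})$. It concludes that the adjusted posterior and its mean are both asymptotically normal, with the same efficient variance.

Later work has treated frequentist coverage (Thornton et al., 2017), misspecification (Frazier et al., 2020), and summaries converging at unequal rates (Lawless et al., 2023; Li et al., 2024). The closest to ours is Lawless et al. (2023), who dispense with the central limit theorem and show that adjustment by a limiting coefficient matrix leaves an error of order $\varepsilon_n^2$. All these results keep $d$ fixed. Nott et al. (2014) motivate adjustment in high dimensions through Bayes linear analysis, and Nguyen (2026) obtains contraction rates for approximate Bayesian computation in nonparametric problems. We know of no limit theorem for the adjusted posterior with growing $d$.

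A fixed set of summaries usually loses a fixed fraction of the information in the data, so it is natural to let $d$ grow. This paper shows when that can be done. Informally, the adjusted posterior is calibrated, whatever the value of $d$, provided that
$$
r_n/a_n^2\ll\varepsilon_n^2\ll 1/a_n, \tag{1}
$$
where $r_n$ is an effective dimension of the distance used for acceptance. For the Euclidean distance between standardized summaries, $r_n=d$. For suitably weighted distances, $r_n$ stays bounded even though the regression uses all $d$ summaries. The upper limit in (1) is the one suggested by the bias of local-linear smoothing (Blum, 2010; Lawless et al., 2023). The new points are the freedom from $d$, the sharp lower limit, and a Monte Carlo sample size that need only grow faster than $d$.

## 2. Notation and Set-up

The dimension $p$ and the prior, with support $\mathcal P$, are fixed. The dimension $d=d_n\ge p$ is arbitrary, and $s_{\rm obs}\sim P_{\theta_0}$. The kernel is $K(v)=k(\|v\|_\Lambda^2)$, where $\|v\|_\Lambda^2=v^T\Lambda v$ and $\Lambda$ is positive semidefinite. Unmarked norms are Euclidean or operator norms, and $d_{\rm TV}$ is total variation distance. The letter $u$ denotes an arbitrary unit vector and $G$ a standard normal vector. Positive constants $c,C,C_q$ do not depend on $n$, and may change between appearances.

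The summary is described by a rate $a_n\to\infty$, a centring function $s(\theta)$ with derivative $D$ at $\theta_0$, and a positive-definite matrix $A$ approximating $a_n^2{\rm var}_{\theta_0}(S)$. All of $s(\cdot)$, $D$, $A$ and $\Lambda$ may depend on $n$. Define
$$
\mathcal I_n=D^TA^{-1}D,\qquad r_n={\rm tr}(\Lambda A).
$$
Replacing $S$ by $A^{-1/2}S$ and $\Lambda$ by $A^{1/2}\Lambda A^{1/2}$ changes neither these quantities nor the adjusted posterior. We therefore state the conditions with $A=I$; the algorithm does not need to know $A$. Put
$$
W=a_n\{S-s(\theta)\},\qquad W_{\rm obs}=a_n\{s_{\rm obs}-s(\theta_0)\},\qquad \beta_0=\mathcal I_n^{-1}D^T,
$$
and let $\mathcal P_n=\{\theta:\|\theta-\theta_0\|\le a_n^{-1/4}\}$. The conditions are required for all large $n$.

**Condition 1.** The prior density is continuous and positive at $\theta_0$.

**Condition 2.** The function $k$ is nonincreasing, $k(0)=1$, $k(z)>0$ for some $z>0$, and $0\le k(z)\le C\exp(-cz^\alpha)$ for some $\alpha>0$. In addition, either (i) the rank of $\Lambda$ is bounded, or (ii) $k$ is absolutely continuous with $|k'(z)|\le C\exp(-cz^\alpha)$.

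**Condition 3.** (i) On $\mathcal P_n$, $\|s(\theta)-s(\theta_0)-D(\theta-\theta_0)\|\le C\|\theta-\theta_0\|^2$. (ii) On $\mathcal P$, $\|s(\theta)-s(\theta_0)\|_\Lambda\ge c\min(1,\|\theta-\theta_0\|)$. (iii) The matrix $\mathcal I_n$ has a positive-definite limit $\mathcal I$, and $\|D^T\Lambda D\|\le C$.

**Condition 4.** (i) For each $q\ge1$, $E_\theta|u^TW|^q\le C_q$ on $\mathcal P_n$. (ii) There is a random vector $Z\in\mathbb R^p$ such that, under every sequence $\theta_n\in\mathcal P_n$, we have $\|E(W)\|\to0$, $\|E(WW^T)-I\|\to0$, and $\beta_0W\to Z$ in distribution. (iii) If $\theta_n,\theta_n'\in\mathcal P_n$ and $a_n\|\theta_n-\theta_n'\|\to0$, then $d_{\rm TV}(P_{\theta_n},P_{\theta_n'})\to0$.

**Condition 5.** For each $q\ge1$, $E_\theta\|W\|_\Lambda^q\le C_qr_n^{q/2}$ on $\mathcal P$. Also,
$$
\int\{\|\theta\|^5+\|s(\theta)-s(\theta_0)\|^5+E_\theta|u^TW|^5\}\pi(\theta)\,d\theta\le a_n^C .
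$$

**Condition 6.** For every finite $\mathcal H\subset\mathbb R^d$, $E\max_{h\in\mathcal H}|h^TW_{\rm obs}|\le C\,E\max_{h\in\mathcal H}|h^TG|$.

The Gaussian and Epanechnikov kernels satisfy Condition 2(ii), and the uniform kernel is covered by Condition 2(i). Condition 4 asks for a limit law in only $p$ directions, and that law need not be normal. Individual summaries may be discrete or ancillary, or may converge at different rates. Condition 4(iii) holds for every summary as soon as it holds for the full data. Condition 6 is automatic for bounded $d$. It holds for any $d$ if $W_{\rm obs}$ is uniformly sub-Gaussian, by Talagrand's comparison inequality (Vershynin, 2018, §8.6), and we verify it for sample averages in proving Corollary 1.

To cover arbitrarily small bandwidths as well, we use a local limit condition on the summaries that enter the distance. It is not needed in the range (1).

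**Condition 7.** After a rotation, $\Lambda={\rm diag}(\Lambda_1,0)$, where $\Lambda_1$ has fixed size $d_1$ and eigenvalues in $[c,C]$. Partition $S$, $s(\theta)$, $W$, $D$ and $\beta_0$ accordingly. The vector $W_1$ has a density $f_\theta$, and the following hold.

(i) For each $m$, $f_\theta(z)\{1+E_\theta(|u^TW_2|^4\mid W_1=z)\}\le C_m(1+\|z\|)^{-m}$ whenever $\theta\in\mathcal P_n$ or $\|z\|\ge C$.

(ii) For $\theta_n\in\mathcal P_n$ and bounded $z_n$, $f_{\theta_n}(z_n)-N(z_n;0,I)\to0$. Given $W_1=z_n$, we have $\|E(W_2)\|\to0$ and $\|E(W_2W_2^T)-I\|\to0$, and the bounded Lipschitz distance between the law of $\beta_{02}W_2$ and $N(0,\beta_{02}\beta_{02}^T)$ tends to zero.

(iii) For such $z_n$, Condition 4(iii) holds for the laws of $S_2$ given $S_1=s_1(\theta_n)+z_n/a_n$.

When $d_1=d$, this is a local limit theorem with a tail bound and no rate.

## 3. Asymptotics of regression-adjusted approximate Bayesian computation

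### 3.1. Adjusted Posterior

Write $E_\varepsilon$ and ${\rm var}_\varepsilon$ for moments under $\Pi_\varepsilon$. Under the assumptions below, $\Pi_\varepsilon$ and $\beta_\varepsilon$ are well defined with probability tending to one.

**Theorem 1.** *Assume Conditions 1–6 and $\varepsilon_n=o(a_n^{-1/2})$. Suppose that either*

*(a) $a_n^2\varepsilon_n^2/r_n\to\infty$, or*

*(b) Condition 7 holds.*

*Then, with no restriction on $d_n$,*
$$
\sup_{B}\big|\Pi_\varepsilon\{a_n(\theta^*-\theta^*_\varepsilon)\in B\}-{\rm pr}(-Z\in B)\big|\to0 \tag{2}
$$
*in probability, where $B$ ranges over the Borel sets of $\mathbb R^p$. Furthermore, $a_n^2{\rm var}_\varepsilon(\theta^*)\to\mathcal I^{-1}={\rm var}(Z)$ in probability, and*
$$
a_n(\theta^*_\varepsilon-\theta_0)=\beta_0W_{\rm obs}+o_p(1)\to Z \tag{3}
$$
*in distribution. The same conclusions hold with $\beta_\varepsilon$ replaced by any $\tilde\beta$ satisfying*
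$$
a_n^2E_\varepsilon\|(\tilde\beta-\beta_\varepsilon)(S-s_{\rm obs})\|^2=o_p(1), \tag{4}
$$
*where $\tilde\beta$ is held fixed in the expectation.*

By (2) and (3), the set $\theta^*_\varepsilon-B/a_n$ has the same limiting posterior probability and frequentist coverage, for every continuity set $B$ of $Z$. Calibration therefore does not depend on normality. The variance $\mathcal I^{-1}$ is that of the optimally weighted moment estimator based on all $d$ summaries, including any that the distance ignores.

For fixed $d$, take $A=A(\theta_0)$ and $d_1=d$ in the setting of Li & Fearnhead (2018). Their conditions then imply Conditions 1–7 with $Z\sim N(0,\mathcal I^{-1})$, provided that $s(\theta)$ is twice differentiable at $\theta_0$, that $\theta$ and $s(\theta)$ have five prior moments, and that their $A(\theta)^{-1}$ is bounded. Their requirement $a_n\varepsilon_n(\tilde\beta-\beta_\varepsilon)=o_p(1)$ implies (4). With these provisos, Theorem 1 contains their theorem over its whole range of bandwidths.

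The main difficulty is (3). The fitted regression is evaluated at $s_{\rm obs}$, which lies about $d^{1/2}$ standard deviations from the centre of the accepted summaries. The coefficients also depend on $s_{\rm obs}$, through the kernel, so a small error in them could be magnified by $d^{1/2}$. We show that, as the centre of the kernel varies, the coefficient errors trace out a set of vanishing Gaussian width. Condition 6 then controls all these errors at once.

### 3.2. Estimated Regression Coefficients

In practice $\beta_\varepsilon$ is replaced by the least squares estimate $\hat\beta$ from a sample $(\theta_i,s_i)$, $i=1,\dots,N$, drawn independently from $\Pi_\varepsilon$ given the data.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $N/d_n\to\infty$. Then $\hat\beta$ satisfies (4), and*
$$
\frac{a_n^2}{N}\sum_{i=1}^N\|(\hat\beta-\beta_\varepsilon)(s_i-s_{\rm obs})\|^2\to0
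$$
*in probability.*

The output of the usual algorithm thus agrees in mean square, on the posterior scale, with an independent sample from the adjusted posterior. No sample splitting or sparsity is needed.

The requirement on $N$ cannot be weakened for least squares. Take $\theta\sim N(0,1)$ and $a_nS\sim N(a_n\theta e_1,I)$, where $e_1$ is the first coordinate vector. For any kernel, $\theta$ given $S$ is normal with linear mean and variance $(1+a_n^2)^{-1}$. For $N>d+1$, the residual sum of squares is therefore $(1+a_n^2)^{-1}\chi^2_{N-d-1}$. On average, the variance of the adjusted sample is too small by the factor $1-(d+1)/N$.

### 3.3. Acceptance Rates

Assumption (a) also has a computational meaning.

**Proposition 1.** *Assume Conditions 1–6 and $\varepsilon_n=o(a_n^{-1/2})$.*

*(i) If (a) holds, $k$ is continuous at zero, and the proposed parameter is $\theta_0+o_p(\varepsilon_n)$, then the acceptance probability tends to one in probability.*

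*(ii) If (a) fails and $k(z)<1$ for all $z>0$, then along a subsequence the acceptance probability is bounded away from one, uniformly in $\theta\in\mathcal P_n$ and $s_{\rm obs}$.*

*(iii) Suppose that (a) holds, $\tilde\theta=\theta_0+O_p(\varepsilon_n)$, $N\to\infty$ and $N\le a_n^C$. Fix $\delta>0$, and run rejection sampling from the prior restricted to the ball of radius $N^\delta\varepsilon_n$ about $\tilde\theta$. Then $N$ acceptances require $O_p(N^{1+p\delta})$ simulations. Their joint law is within $o_p(1)$, in total variation, of that of $N$ independent draws from $\Pi_\varepsilon$.*

Given a preliminary estimate, and for $d$ at most polynomial in $a_n$, the sample in Theorem 2 can therefore be produced from a number of simulations that is nearly linear in $d$.

## 4. Examples

### 4.1. Recovering the Posterior Given the Full Data

Moment estimators become efficient when the moments approximate the score (Gallant & Long, 1997). Theorem 1 gives a Bayesian counterpart with explicit growth rates.

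Let $Y_1,\dots,Y_n$ be independent with density $f(\cdot\mid\theta)$ relative to a probability measure $\lambda$. Suppose that $\mathcal P$ is compact, Condition 1 holds and $c\le f\le C$. Let $f$ be continuous in $\theta$, and twice differentiable near $\theta_0$ with both derivatives uniformly bounded. Assume that $\theta_0$ is identifiable and has nonsingular Fisher information.

Let $1,\phi_1,\phi_2,\dots$ be a uniformly bounded orthonormal basis of $L^2(\lambda)$. Use the summaries $S_j=n^{-1}\sum_i\phi_j(Y_i)$ for $j\le d$, and the squared distance $\sum_{j\le d}\omega_jv_j^2$ with fixed weights $\omega_j\in(0,1]$. Let the kernel satisfy Condition 2 with alternative (ii).

**Corollary 1.** *Suppose that $d\to\infty$, $d=O(n/\log n)$, $\varepsilon_n=o(n^{-1/4})$ and $n\varepsilon_n^2/\sum_{j\le d}\omega_j\to\infty$. Then the total variation distance between the adjusted posterior and the posterior given $Y_1,\dots,Y_n$ tends to zero in probability.*

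With equal weights, suitable bandwidths exist whenever $d=o(n^{1/2})$. With summable weights, every bandwidth with $n^{-1/2}\ll\varepsilon_n\ll n^{-1/4}$ works, for $d$ up to order $n/\log n$. An example is the cosine basis on $[0,1]$ with $\omega_j=j^{-2}$, which gives a truncated Cramér–von Mises distance.

### 4.2. Bandwidths That Are Too Small

The lower limit in (1) is sharp at every growth rate of the effective dimension.

**Proposition 2.** *For any integers $2\le r_n\le d_n$ there is a model satisfying Conditions 1–6, with a Gaussian kernel and $Z\sim N(0,1)$, that has the following property. For every $\varepsilon_n=o(a_n^{-1/2})$, the convergence (2) holds if and only if $a_n^2\varepsilon_n^2/r_n\to\infty$.*

Even joint asymptotic normality of all the summaries does not make every small bandwidth safe.

**Proposition 3.** *Let $2\le d_n\le a_n^{3/2}$. There is a model satisfying Conditions 1–6, with $p=1$, $\Lambda=I$ and a Gaussian kernel, in which the law of $W$ is within $o(1)$ of $N(0,I)$ in total variation. The exact posterior of $a_n(\theta-\theta_0)$ given the summary is asymptotically $N(\beta_0W_{\rm obs},1)$. Yet, for $a_n^{-2}\le\varepsilon_n=o(a_n^{-1/2})$,*
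$$
a_n(\theta^*_\varepsilon-\theta_0)=\beta_0W_{\rm obs}-\frac{a_n^2\varepsilon_n^2}{(1+a_n^2\varepsilon_n^2)^2}\,\frac{d_n}{a_n}+o_p(1).
$$

Take $a_n=n^{1/2}$. The customary bandwidth $\varepsilon_n=n^{-1/2}$ then gives a bias of $d/(4n^{1/2})$ posterior standard deviations, so the fixed-dimensional theorem breaks down once $d$ is of order $n^{1/2}$. Both larger and smaller bandwidths reduce the bias. It resembles the bias of moment estimators that use many moments (Newey & Smith, 2004).

## 5. Discussion

The results suggest choosing the summaries for acceptance and for regression separately. The distance needs only to identify the parameter, and should have a small effective dimension. The regression determines statistical efficiency, and can use many more summaries, as long as they are few relative to the accepted sample.

We have kept $p$ fixed and assumed a correctly specified model. Discontinuous kernels are covered only for distances of bounded rank. When $r_n\to\infty$, particular models may tolerate smaller bandwidths than (a) allows, and we have not characterized those models.

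## Appendix

### Proof of Results from Section 3.1

We drop the subscript $n$ and put $H=a\varepsilon$, $\eta=r^{1/2}/H$ and $w=W_{\rm obs}$. Letting $\theta\to\theta_0$ in Condition 3(ii) gives $D^T\Lambda D\ge cI$, so $r\ge c$.

Assume (a) for now, so that $\eta\to0$ and $H\to\infty$. By Condition 5, $w$ lies in
$$
\mathcal V=\{v:\|v\|_\Lambda\le Lr^{1/2}\}
$$
with probability at least $1-C/L^2$. It suffices to fix $L\ge1$ and work on this event. Constants may now depend on $L$, and $n$ is large enough that $L\eta\le1$.

Choose a $(d-p)\times d$ matrix $\Gamma$ with $\Gamma\Gamma^T=I$ and $\Gamma D=0$. Then $D\beta_0+\Gamma^T\Gamma=I$ and $\Gamma\beta_0^T=0$. Let
$$
t=\frac{\theta-\theta_0}{\varepsilon},\qquad \zeta=\frac{S-s(\theta_0)}{\varepsilon},\qquad \rho=a\{s(\theta)-s(\theta_0)-D(\theta-\theta_0)\}.
$$
On $\mathcal P_n$, $\|\rho\|\le Ca\varepsilon^2\|t\|^2$. Define a response $y=H(t-\beta_0\zeta)$ and a column vector of regressors $x=(1,\beta_0\zeta,H\Gamma\zeta)$. Then
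$$
\zeta=Dt+\frac{W+\rho}{H},\qquad y=-\beta_0(W+\rho),\qquad x=\{1,\ t-y/H,\ \Gamma(W+\rho)\}. \tag{A1}
$$
At $S=s_{\rm obs}$, the regressors equal $x_{\rm obs}=(1,\beta_0w/H,\Gamma w)$.

Let $\nu(d\theta,ds)=\varepsilon^{-p}\pi(\theta)P_\theta(ds)\,d\theta$ and $K_v=k(\|\zeta-v/H\|_\Lambda^2)$. Let $Q_v$ be the probability measure proportional to $K_v\nu$, with expectation $E_v$, so that $\Pi_\varepsilon=Q_w$. Put $M_v=E_v(xx^T)$ and $\gamma_v=M_v^{-1}E_v(xy^T)$. The coordinates of $x$ form a basis of the affine functions of $S$, and $y-a\theta$ is affine in $S$. Hence
$$
a(\theta^*-\theta^*_\varepsilon)=y-\gamma_w^Tx,\qquad a(\theta^*_\varepsilon-\theta_0)=\beta_0w+\gamma_w^Tx_{\rm obs}. \tag{A2}
$$

With the constants of Condition 2, let $F=C\exp\{-c(\|\zeta\|_\Lambda-1)_+^{2\alpha}\}$. Then $K_v\le F$ for all $v\in\mathcal V$. Define
$$
\Delta(v,v')^2=\int(K_v-K_{v'})^2F^{-1}\,d\nu .
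$$

The first lemma gives moment and tail bounds that are free of $d$.

**Lemma 1.** *We have $\int F(1+\|y\|^4+|u^Tx|^4)\,d\nu\le C$. For each $m$ and all $T\ge1$,*
$$
\int_{\|t\|>T}F\,d\nu\le C_m(T^{-m}+a^{-m}).
$$

*Proof.* Put $\mu=\|s(\theta)-s(\theta_0)\|_\Lambda/\varepsilon$. We have $\|\zeta\|_\Lambda\ge\mu/2$ unless $\|W\|_\Lambda\ge H\mu/2$. By Condition 5, the latter event has probability at most $C_m(\eta/\mu)^m$. Thus $E_\theta F\le C_m(1+\mu)^{-m}$ for every $m$. Since $F$ is bounded, the same holds for $F^2$ and $F^5$.

On $\mathcal P_n$ we have $\pi\le C$ and $\mu\ge c\|t\|$. By (A1) and Condition 4(i), $E_\theta(\|y\|^8+|u^Tx|^8)\le C(1+\|t\|)^{16}$ there. The Cauchy–Schwarz inequality and integration over $t$ give both bounds on this region.

Off $\mathcal P_n$ we have $\mu\ge ca^{1/4}$. Since $\varepsilon^{-1}\le a$, the integral of $F^5$ over this region is $O(a^{-m})$ for every $m$. Condition 5 gives $\int(1+\|y\|^5+|u^Tx|^5)\,d\nu\le a^C$. By Hölder's inequality, the region contributes $O(a^{-m})$ to both integrals, for every $m$. ∎

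The next lemma shows that the coefficients $\gamma_v$ are small and vary regularly with the centre of the kernel.

**Lemma 2.** *Uniformly in $v,v'\in\mathcal V$, for large $n$:*

*(i) $c\le\int K_v\,d\nu\le C$ and $M_v\ge cI$;*

*(ii) $\|\gamma_v\|\to0$, $E_v(yy^T)\to\mathcal I^{-1}$, and $y\to-Z$ in distribution under $Q_v$;*

*(iii) $\|\gamma_v-\gamma_{v'}\|\le C\Delta(v,v')$, and for every $g\in L^2(F\nu)$,*
$$
|E_vg-E_{v'}g|\le C\Delta(v,v')\Big(\int Fg^2\,d\nu\Big)^{1/2}. \tag{A3}
$$

*Proof.* Let $k_0=k(\|Dt\|_\Lambda^2)1_{\mathcal P_n}$. We first show that $\sup_v\int|K_v-k_0|\,d\nu\to0$.

Fix $T\ge1$ and $\delta>0$. Since $\|\rho\|_\Lambda\le r^{1/2}\|\rho\|$, equation (A1) gives
$$
E_\theta\|\zeta-v/H-Dt\|_\Lambda\le C\eta(1+a\varepsilon^2T^2)\qquad(\|t\|\le T).
$$
Write $\bar k(z)=k(z_+^2)$. By monotonicity and Markov's inequality, uniformly on this region,
$$
E_\theta|K_v-k_0|\le\bar k(\|Dt\|_\Lambda-\delta)-\bar k(\|Dt\|_\Lambda+\delta)+o(1).
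$$
The eigenvalues of $D^T\Lambda D$ lie in $[c,C]$, and $\int_0^\infty\{\bar k(z-\delta)-\bar k(z+\delta)\}\,dz\le2\delta$. In polar coordinates, the integral over $\|t\|\le T$ is therefore at most $CT^{p-1}\delta+o(1)$. Lemma 1 and Condition 2 control the region $\|t\|>T$. The claim follows on letting $n\to\infty$, then $\delta\to0$, then $T\to\infty$.

Conditions 1–3 give $c\le\int k_0\,d\nu\le C$. This proves the first part of (i), and shows that $\sup_vd_{\rm TV}(Q_v,Q^0)\to0$, where $Q^0\propto k_0\nu$.

Under $Q^0$, the vector $t$ has bounded moments of every order, and its density is bounded below on a fixed ball. The second moment matrix $J$ of $(1,t)$ thus satisfies $J\ge cI$. Given $t$, the law of $S$ is $P_\theta$, and both $\rho$ and $y/H$ tend to zero in mean square. By (A1), Condition 4(ii) and $\Gamma\beta_0^T=0$, we have in operator norm
$$
E^0(xx^T)={\rm diag}(J,I)+o(1),\qquad E^0(xy^T)=o(1),\qquad E^0(yy^T)=\mathcal I^{-1}+o(1).
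$$
Also, $y\to-Z$ in distribution under $Q^0$. The fourth moments of $\|y\|$ and $u^Tx$ are bounded under both $Q^0$ and $Q_v$. By the Cauchy–Schwarz inequality, the second moment matrices under the two laws differ by at most $Cd_{\rm TV}(Q_v,Q^0)^{1/2}$. This proves (i) and (ii).

The same inequality gives $|\int(K_v-K_{v'})g\,d\nu|\le\Delta(v,v')(\int Fg^2\,d\nu)^{1/2}$. Applying this to $g$ and to $1$, and using (i), gives (A3). Finally,
$$
M_v(\gamma_v-\gamma_{v'})=(E_v-E_{v'})\{x(y-\gamma_{v'}^Tx)^T\},
$$
so (A3) and Lemma 1 complete the proof of (iii). ∎

The following lemma removes the dependence on $d$ from the evaluation at $s_{\rm obs}$. For a bounded set $\mathcal H$, let $\mathcal G(\mathcal H)=E\sup_{h\in\mathcal H}h^TG$ be its Gaussian width. We use two standard results (Vershynin, 2018, Theorems 7.2.11 and 8.1.3). The Sudakov–Fernique inequality implies that a $C$-Lipschitz map multiplies Gaussian width by at most $C$. Dudley's inequality bounds $\mathcal G(\mathcal H)$ by $C\int_0^{{\rm diam}\,\mathcal H}\{\log\mathcal N(\delta)\}^{1/2}d\delta$, where $\mathcal N(\delta)$ is the covering number of $\mathcal H$ at radius $\delta$.

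**Lemma 3.** *Let $g_v\in\mathbb R^{d+1}$, $v\in\mathcal V$, be nonrandom vectors with $\sup_v\|g_v\|\to0$ and $\|g_v-g_{v'}\|\le C\Delta(v,v')$. Then $\sup_v|g_v^Tx_{\rm obs}|\to0$ in probability.*

*Proof.* Write $g_v^Tx_{\rm obs}=g_{v,1}+h_v^Tw$, where $h_v$ is the image of $g_v$ under a linear map of bounded norm. Let $\mathcal H=\{h_v:v\in\mathcal V\}$. Condition 6 extends to bounded sets by separability. With the symmetry of $G$, it gives
$$
E\sup_v|h_v^Tw|\le C\{\|h_0\|+2\mathcal G(\mathcal H)\}.
$$
It remains to prove that $\mathcal G(\mathcal H)\to0$.

Under Condition 2(ii),
$$
|K_v-K_{v'}|\le F\left|\frac{2\zeta^T\Lambda(v-v')}{H}-\frac{\|v\|_\Lambda^2-\|v'\|_\Lambda^2}{H^2}\right|.
$$
Now $\zeta=D(\beta_0\zeta)+\Gamma^T(H\Gamma\zeta)/H$, and the vectors in parentheses are blocks of $x$. Lemma 1 therefore gives $\Delta(v,v')\le C\|\Phi(v)-\Phi(v')\|$, where
$$
\Phi(v)=\big(D^T\Lambda v/H,\ \Lambda v/H^2,\ \|v\|_\Lambda^2/H^2\big).
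$$
Apply the Sudakov–Fernique inequality and bound the three blocks separately. This yields
$$
\mathcal G(\mathcal H)\le C\left\{\frac{Lr^{1/2}\,{\rm tr}(D^T\Lambda D)^{1/2}}{H}+\frac{Lr^{1/2}\,{\rm tr}(\Lambda)^{1/2}}{H^2}+\frac{L^2r}{H^2}\right\}\le C(\eta+\eta^2)\to0 .
$$

Under Condition 2(i), the functions $\zeta\mapsto\|\zeta-v/H\|_\Lambda^2$ lie in a vector space of bounded dimension. Such a space is a VC-subgraph class, and this property is preserved by monotone transformations and by multiplication by a fixed function. Hence $\{K_v/F\}$ is a VC-subgraph class of bounded index, with envelope one. Its covering numbers in $L^2$ of any probability measure are thus at most $(C/\delta)^C$ for $\delta<1$ (van der Vaart & Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).

The distance on this class in $L^2(F\nu)$ is $\Delta$, and $F\nu$ has bounded mass. So $\mathcal H$ also satisfies $\mathcal N(\delta)\le(C/\delta)^C$. Its diameter tends to zero, and Dudley's inequality completes the proof. ∎

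The last lemma is a version of the Kolmogorov–Riesz compactness argument.

**Lemma 4.** *Suppose that $X_n\to X$ in distribution in $\mathbb R^p$, and that $d_{\rm TV}(X_n,X_n+h_n)\to0$ for all nonrandom $h_n\to0$. Then $d_{\rm TV}(X_n,X)\to0$.*

*Proof.* By a diagonal argument, $b(\delta)=\limsup_n\sup_{\|h\|\le\delta}d_{\rm TV}(X_n,X_n+h)$ tends to zero with $\delta$. Let $U$ be an independent vector with a continuous density supported in the unit ball. Then $d_{\rm TV}(X_n,X_n+\delta U)\le b(\delta)+o(1)$. The densities of $X_n+\delta U$ converge pointwise to that of $X+\delta U$, and hence in $L^1$. The laws of $X_n$ are therefore Cauchy in total variation, and their limit must be the law of $X$. ∎

*Proof of Theorem 1 under (a).* Lemmas 2 and 3, applied to each column of $\gamma_v$, give $\gamma_w^Tx_{\rm obs}=o_p(1)$. With (A2), this proves (3).

Take any nonrandom $v_n\in\mathcal V$ and any functions $\xi_n(S)$ with $E_{v_n}\|\xi_n\|^2\to0$. By Lemma 2, $X_n=y+\xi_n(S)$ tends to $-Z$ in distribution under $Q_{v_n}$, and its second moment matrix tends to $\mathcal I^{-1}$. This limit equals ${\rm var}(Z)$, by Condition 4 and uniform integrability.

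Let $h_n\to0$. The map $(\theta,S)\mapsto(\theta+h_n/a,S)$ adds $h_n$ to $X_n$. The weight $K_v$ is at most one and depends only on $S$. On $\{\|t\|\le T\}$, the measure $Q_{v_n}$ and its image therefore differ in total variation by at most
$$
CT^p\sup_{\|t\|\le T}\big\{|\pi(\theta)-\pi(\theta-h_n/a)|+d_{\rm TV}(P_\theta,P_{\theta-h_n/a})\big\}.
$$
This tends to zero by Conditions 1 and 4(iii). By Lemma 1, both measures give arbitrarily small mass to $\{\|t\|>T\}$ when $T$ and $n$ are large. Lemma 4 now gives $d_{\rm TV}(X_n,-Z)\to0$.

Since $v_n$ and $\xi_n$ were arbitrary, these limits hold in probability for $v=w$ and any data-dependent $\xi$ with $E_w\|\xi\|^2=o_p(1)$. Taking $\xi=-\gamma_w^Tx$ proves (2) and the variance limit. Under (4), using $\tilde\beta$ adds to $a\theta^*$ a function of $S$ whose mean square is $o_p(1)$, so all the conclusions persist. ∎

*Proof of Theorem 1 under (b).* Here $r$ is bounded. By passing to subsequences and using case (a), we may assume that $H\le C$. We work uniformly on $\{\|w_1\|\le L\}$. Keep $y$ and $\rho$ as before, and set
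$$
\tau=a(\theta-\theta_0),\qquad V=(S_1-s_{{\rm obs},1})/\varepsilon,\qquad x=(1,\ V,\ a\{S_2-s_2(\theta_0)\}).
$$
Then (A2) holds with $x_{\rm obs}=(1,0,w_2)$ and the corresponding coefficient matrix $\gamma$. The density of $(\tau,V)$ under $\Pi_\varepsilon$ is proportional to
$$
\pi(\theta)\,k(\|V\|_{\Lambda_1}^2)\,f_\theta(z),\qquad z=w_1+HV-a\{s_1(\theta)-s_1(\theta_0)\}. \tag{A4}
$$
Condition 3(ii) gives $c\min(\|\tau\|,a)\le L+H\|V\|+\|z\|$.

Multiply (A4) by $E(1+\|y\|^4+|u^Tx|^4\mid\tau,V)$. On $\mathcal P_n$, Conditions 2 and 7(i) bound the product by $C_m(1+\|\tau\|)^{-m}(1+\|V\|)^{-m}$ for every $m$.

Off $\mathcal P_n$ we have $H\|V\|+\|z\|\ge ca^{3/4}$. Where $\|z\|\ge C$, the product has integral $O(a^{-m})$, by Conditions 2, 5 and 7(i). Where $\|z\|<C$, we have $\|V\|\ge ca^{3/4}/H$, so
$$
(1+\|V\|)^4k(\|V\|^2_{\Lambda_1})\le C_m(H/a^{3/4})^m .
$$
Changing variables from $V$ to $z$ costs a factor $H^{-d_1}$. As $H\le C$, Condition 5 again gives an integral that is $O(a^{-m})$ for every $m$.

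On compact sets of $(\tau,V)$, we have $\rho\to0$, and (A4) differs uniformly by $o(1)$ from
$$
\pi(\theta_0)\,k(\|V\|_{\Lambda_1}^2)\,N(w_1+HV-D_1\tau;0,I).
$$
Since $D_1^TD_1\ge cI$, this function obeys the same integrable bound, and its integral lies in $[c,C]$. Let $Q^0$ be the law obtained by normalizing it, setting $\rho=0$, and taking $W_2$ to be independent standard normal.

The preceding bounds show that $\|y\|$ and $u^Tx$ have bounded fourth moments under $\Pi_\varepsilon$. Together with Condition 7(ii), they show that the second moment matrices of $(x,y)$ under $\Pi_\varepsilon$ and $Q^0$ differ by $o(1)$ in operator norm. The two laws of $y$ likewise differ by $o(1)$ in bounded Lipschitz distance.

The law $Q^0$ arises from the model $X=D\tau+W$, with $W\sim N(0,I)$ and a flat prior, by reweighting with a function of $X$. Under $Q^0$, therefore, $y=\tau-\beta_0X$ is $N(0,\mathcal I_n^{-1})$ and independent of $x$. Moreover,
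$$
E^0(u^Tx)^2=E^0(u_0+u_1^TV+u_2^TD_2\tau)^2+\|u_2\|^2\ge c,
$$
because the density of $(\tau,V)$ is bounded below on a fixed ball. It follows that $E_\varepsilon(xx^T)\ge cI$, that $\|\gamma\|\to0$, and that $y$ is asymptotically $N(0,\mathcal I^{-1})$. By Condition 7(ii), this is also the law of $Z$.

The matrix $\gamma$ depends on the data only through $w_1$. Hence $E(\|\gamma^Tx_{\rm obs}\|^2\mid w_1)\le C\|\gamma\|^2\to0$, which proves (3).

Finally, shifting $\tau$ by $h_n\to0$ changes the density of $(\tau,V)$ by $o(1)$ in $L^1$, since this is true under $Q^0$. On compact sets, it changes the conditional law of $S_2$ by $o(1)$ in total variation, by Condition 7(iii). Lemma 4 gives the remaining conclusions as in case (a). ∎

### Proof of Result from Section 3.2

We use the following consequence of Oliveira (2016, Theorem 1.1). Let $x_1,\dots,x_j\in\mathbb R^l$ be independent and identically distributed, with second moment matrix $M$ and $\{E(u^Tx_1)^4\}^{1/2}\le h\,u^TMu$ for all $u$. There is an absolute constant $C_0$ such that, if $j\ge C_0h^2\{l+2\log(2/\delta)\}$, then $j^{-1}\sum_ix_ix_i^T\ge M/2$ with probability at least $1-\delta$.

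*Proof of Theorem 2.* We treat one coordinate of $y$ at a time, and first assume (a). Let $\hat\gamma$ be the least squares coefficient from the pairs $(x_i,y_i)$, and let $\hat M=\sum_ix_ix_i^T$. A subscript $-i$ means that pair $i$ is omitted. We have
$$
a(\hat\beta-\beta_\varepsilon)(S-s_{\rm obs})=(\hat\gamma-\gamma_w)^T(x-x_{\rm obs}). \tag{A5}
$$

Suppose that the pairs are independent, each drawn from either $Q_v$ or $Q_{v'}$. Among any $N-1$ of them, at least half share a law. Since $N/d\to\infty$, Oliveira's bound and Lemmas 1 and 2 provide $c_0>0$ such that $\mathcal E_i=\{\hat M_{-i}\ge c_0NI\}$ fails with probability at most $2e^{-cN}$. The event $\mathcal E=\{\hat M\ge c_0NI\}$ contains each $\mathcal E_i$.

When all pairs come from $Q_v$, the normal equations give, on $\mathcal E$,
$$
c_0\|\hat\gamma-\gamma_v\|^2\le\frac1N\sum_i\{(\hat\gamma-\gamma_v)^Tx_i\}^2\le\frac1{c_0}\Big\|\frac1N\sum_ix_i(y_i-\gamma_v^Tx_i)\Big\|^2. \tag{A6}
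$$
The summands on the right have mean zero, so its expectation is at most $Cd/N$. By (A5), (A6) and $\gamma_w^Tx_{\rm obs}=o_p(1)$, both assertions follow once we show that $\hat\gamma^Tx_{\rm obs}=o_p(1)$.

Put $\bar\gamma=\hat\gamma1_{\mathcal E}$ and $\bar\gamma_{-i}=\hat\gamma_{-i}1_{\mathcal E_i}$. Each has squared norm at most $(c_0N)^{-1}\sum_jy_j^2$, with the sum taken over the pairs it uses. On $\mathcal E_i$,
$$
\bar\gamma-\bar\gamma_{-i}=\frac{\hat M_{-i}^{-1}x_i(y_i-x_i^T\bar\gamma_{-i})}{1+x_i^T\hat M_{-i}^{-1}x_i}.
$$
Hold the other pairs fixed, and integrate $\{u^T(\bar\gamma-\bar\gamma_{-i})\}^2$ over pair $i$ against $F\nu$. By Lemma 1, the result is at most $CN^{-2}(1+\|\bar\gamma_{-i}\|^2)$ on $\mathcal E_i$. Off $\mathcal E_i$, it is at most $C(1+N^{-1}\sum_{j\ne i}y_j^2)$. Averaging over the other pairs, with the Cauchy–Schwarz inequality off $\mathcal E_i$, gives
$$
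E\int F\,\{u^T(\bar\gamma-\bar\gamma_{-i})\}^2\,d\nu\le CN^{-2}. \tag{A7}
$$

This bound controls both the variance and the mean of $\bar\gamma$. First, $Q_v\le CF\nu$, so the Efron–Stein inequality gives
$$
{\rm var}_v(u^T\bar\gamma)\le\sum_iE_v\{u^T(\bar\gamma-\bar\gamma_{-i})\}^2\le C/N .
$$
Second, let $g_v=E_v\bar\gamma$. By (A6) and Lemma 2, $\sup_v\|g_v\|\to0$. Change the laws of the pairs from $Q_v$ to $Q_{v'}$ one at a time. The $i$th change does not affect $\bar\gamma_{-i}$, so by (A3) and (A7) it alters $E(u^T\bar\gamma)$ by at most $C\Delta(v,v')/N$. Summing over $i$ gives $\|g_v-g_{v'}\|\le C\Delta(v,v')$.

Given the data, $\bar\gamma^Tx_{\rm obs}$ has mean $g_w^Tx_{\rm obs}$, which is $o_p(1)$ by Lemma 3. Its conditional variance is at most $C\|x_{\rm obs}\|^2/N=O_p(d/N)$. This proves the theorem under (a).

Under (b) with $H\le C$, the moment bounds established in the proof of Theorem 1 give (A6) in the same way, so $\|\hat\gamma\|=o_p(1)$. Given $w_1$, the vector $\hat\gamma$ is independent of $w_2$. Condition 7(ii) then gives $\hat\gamma^Tx_{\rm obs}=o_p(1)$. ∎

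### Proof of Result from Section 3.3

*Proof of Proposition 1.* For (i), equation (A1) and Condition 5 give
$$
\|S-s_{\rm obs}\|_\Lambda/\varepsilon\le\|Dt\|_\Lambda+\|W+\rho-w\|_\Lambda/H=o_p(1).
$$
Continuity of $k$ at zero gives the result.

For (ii), fix $\theta\in\mathcal P_n$ and $s_{\rm obs}$. For some nonrandom $b$,
$$
X=a^2\|S-s_{\rm obs}\|_\Lambda^2=\|W-E_\theta W+b\|_\Lambda^2 .
$$
Conditions 4 and 5 give $E_\theta X\ge\|b\|_\Lambda^2+r/2$ and $E_\theta X^2\le C(\|b\|_\Lambda^2+r)^2$. By the Paley–Zygmund inequality, $X\ge r/4$ with probability at least $c$. The rejection probability is thus at least $c[1-k\{r/(4H^2)\}]$. This is bounded away from zero along any subsequence on which $H^2/r$ is bounded.

For (iii), with probability tending to one the ball contains $\{\|t\|\le N^\delta/2\}$ and is contained in $\{\|t\|\le2N^\delta\}$. By Lemmas 1 and 2 with $m$ large, its complement has $Q_w$-probability $o(1/N)$ on $\{w\in\mathcal V\}$. This proves the statement about total variation. The ball has prior mass at most $C(N^\delta\varepsilon)^p$. The probability that a draw from the prior falls in the ball and is accepted is at least $c\varepsilon^p$. The restricted sampler therefore accepts with probability at least $cN^{-p\delta}$. ∎

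### Proof of Results from Section 4

*Proof of Corollary 1.* Write $\phi=(\phi_1,\dots,\phi_d)^T$. Take $a=n^{1/2}$, $s(\theta)=E_\theta\phi$ and $A={\rm var}_{\theta_0}\phi$. Orthonormality and the bounds on $f$ place the eigenvalues of ${\rm var}_\theta\phi$ in $[c,C]$. They also give $\|{\rm var}_\theta\phi-A\|\le C\|\theta-\theta_0\|$ near $\theta_0$. In particular, $r$ is of order $\sum_{j\le d}\omega_j$.

Taylor expansion of $f$ and Bessel's inequality give Condition 3(i), together with $\|D\|\le C$ and $\|s(\theta)\|\le C$. Let $\dot\ell$ be the score at $\theta_0$. The function $D^TA^{-1}\{\phi-s(\theta_0)\}$ is its least squares projection on the span of $1,\phi_1,\dots,\phi_d$, and so converges to $\dot\ell$ in mean square. Hence $\mathcal I$ is the Fisher information, Condition 3(iii) holds, and
$$
\beta_0W_{\rm obs}=\mathcal I^{-1}n^{-1/2}\sum_i\dot\ell(Y_i)+o_p(1). \tag{A8}
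$$
For some fixed $d_0$, the first $d_0$ rows of $D$ have rank $p$, which gives Condition 3(ii) near $\theta_0$. By identifiability and compactness, $d_0$ can be enlarged so that these coordinates of $s(\theta)$ stay away from those of $s(\theta_0)$ elsewhere on $\mathcal P$. This proves Condition 3(ii).

Write $W=n^{-1/2}\sum_i\xi_i$, where the $\xi_i$ are centred and $\|\xi_i\|^2\le Cd$. Rosenthal's inequality gives $E_\theta|u^TW|^q\le C_q\{1+(d/n)^{(q-2)/2}\}$ on $\mathcal P$ for $q\ge2$. This proves Condition 4(i), and Condition 5 follows by Minkowski's inequality in an eigenbasis of $\Lambda$. Condition 4(ii) follows from Lindeberg's theorem, because $d/n\to0$. The Hellinger distance between the laws of the full data at nearby points $\theta,\theta'$ is at most $Cn^{1/2}\|\theta-\theta'\|$, which gives Condition 4(iii).

For Condition 6, let $\hat\Sigma=n^{-1}\sum_i\xi_i\xi_i^T$ under $\theta_0$. Gaussian symmetrization and Jensen's inequality give
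$$
E\max_h|h^TW|\le(2\pi)^{1/2}E\max_h|h^T\hat\Sigma^{1/2}G|\le(2\pi)^{1/2}E\|\hat\Sigma\|^{1/2}\,E\max_h|h^TG| .
$$
A sum $X$ of independent positive-semidefinite $d\times d$ matrices, each of norm at most $b$, satisfies $E\|X\|\le(e-1)\|EX\|+b\log d$ (Tropp, 2015, Theorem 5.1.1). Thus $E\|\hat\Sigma\|\le2+Cd\log d/n\le C$, and Condition 6 holds.

By Theorem 1 and (A8), the adjusted posterior of $n^{1/2}(\theta^*-\theta_0)$ is within $o_p(1)$, in total variation, of
$$
N\Big\{\mathcal I^{-1}n^{-1/2}\sum_i\dot\ell(Y_i),\ \mathcal I^{-1}\Big\}.
$$
The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) gives the same approximation for the full posterior. It requires differentiability in quadratic mean, nonsingular information, Condition 1, and uniformly consistent tests of $\theta_0$ against the complement of each neighbourhood. The bounds on $f$ give the first requirement, and the first $d_0$ summaries supply the tests. ∎

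In the remaining proofs, $p=1$, $\theta_0=0$, the prior is uniform on $[-1,1]$, $k(z)=e^{-z/2}$ and $s(\theta)=\theta e_1$. The law of $W$ does not depend on $\theta$. Write $\tau=a\theta$, let $U$ be the first coordinate of $aS$, and let $G_0$ be a standard normal scalar. Conditions 1–3 are immediate in both models.

*Proof of Proposition 2.* Put $l=r-1$ and $\sigma^2=1+{\rm sign}(G_0)/2$. Let $W=(G_0,R,R')$, where $R\sim N(0,\sigma^2I_l)$ given $G_0$, and $R'$ is an independent standard normal vector of dimension $d-r$. Let $\Lambda$ be the projection on the first $r$ coordinates.

Then $E(W)=0$ and $E(WW^T)=I$. Given $G_0$, the other coordinates are centred normal with covariance at most $3I/2$. This gives Conditions 4(i), 4(ii), 5 and 6. The laws of $R$ given $U$ under $\theta$ and $\theta'$ differ only when $U$ lies between $a\theta$ and $a\theta'$. Hence $d_{\rm TV}(P_\theta,P_{\theta'})\le Ca|\theta-\theta'|$, which gives Condition 4(iii). Sufficiency now follows from Theorem 1.

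For necessity, pass to a subsequence on which $H^2\le Cr$, and first use a flat prior on $\mathbb R$. Under $\Pi_\varepsilon$, $U\sim N(U_{\rm obs},H^2)$ independently of $G_0$. The density of $G_0$ is the standard normal density reweighted by $N\{R_{\rm obs};0,(\sigma^2+H^2)I_l\}$. With $b=(H^2+1/2)^{-1}\le2$, the log odds of $G_0>0$ are
$$
-\frac l2\log(1+b)+\frac{\|R_{\rm obs}\|^2b^2}{2(1+b)} .
$$
The event $\|R_{\rm obs}\|^2\le l/2$ has probability at least $1/4$. On it, the log odds are at most $-lb/10\le-c$. Then $E_\varepsilon G_0^2=1$ and $|E_\varepsilon G_0|\ge c$, so ${\rm var}_\varepsilon(G_0)\le1-c$.

Since $\tau=U-G_0$ and $H=o(a)$, restoring the uniform prior conditions on an event of probability $1-o_p(1)$. The variance bound is therefore retained, up to $o_p(1)$. By the least squares property,
$$
a^2{\rm var}_\varepsilon(\theta^*)\le{\rm var}_\varepsilon(\tau-U)={\rm var}_\varepsilon(G_0).
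$$
Centred laws with variance at most $1-c$ are bounded away from $N(0,1)$ in total variation, so (2) fails. ∎

*Proof of Proposition 3.* Put $l=d-1$, and let $R\sim N(0,I_l)$ be independent of $G_0$. Take $W=\{G_0+\kappa(R),R\}$, where $\kappa(R)=(\|R\|^2-l)/a$. Every $L^q$ norm of $\kappa(R)$ is $O(d^{1/2}/a)=o(1)$, and $U$ given $R$ is $N\{\tau+\kappa(R),1\}$. These facts give Conditions 4–6 and the normal approximation to $W$. The exact posterior of $\tau$ is $N\{U_{\rm obs}-\kappa(R_{\rm obs}),1\}$ truncated to $[-a,a]$, and $U_{\rm obs}=\beta_0W_{\rm obs}$.

Put $b=(1+H^2)^{-1}$. With a flat prior, $U$, $G_0$ and $R$ are independent under $\Pi_\varepsilon$, with laws $N(U_{\rm obs},H^2)$, $N(0,1)$ and $N\{bR_{\rm obs},(1-b)I_l\}$. The best affine predictor of $\|R\|^2$ is therefore
$$
b^2\|R_{\rm obs}\|^2+(1-b)l+2bR_{\rm obs}^T(R-bR_{\rm obs}).
$$
Since $\tau=U-G_0-\kappa(R)$, evaluating the regression at the observed summary gives
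$$
a\theta^*_\varepsilon=U_{\rm obs}-\frac{(2b-b^2)\|R_{\rm obs}\|^2-bl}{a}=U_{\rm obs}-b(1-b)\frac da+o_p(1).
$$
This is the stated expansion.

It remains to restore the uniform prior. On $\{|U_{\rm obs}|\le L,\ \|R_{\rm obs}\|^2\le Ll\}$, all moments of $\tau/a^{1/2}$ are bounded. The event $|\tau|>a$ thus has probability $O(a^{-m})$ for every $m$. Removing it changes the first two moments of $(\tau,U,R)$ by $O(a^{-m})$ for every $m$. These moments are polynomially bounded in $a$, and the covariance of $(U,R)$ is at least $a^{-2}I/2$. The fitted value therefore changes by $o(1)$. ∎

## References

Beaumont, M. A., Zhang, W. & Balding, D. J. (2002). Approximate Bayesian computation in population genetics. *Genetics* **162**, 2025–35.

Blum, M. G. B. (2010). Approximate Bayesian computation: a nonparametric perspective. *J. Am. Statist. Assoc.* **105**, 1178–87.

Frazier, D. T., Martin, G. M., Robert, C. P. & Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* **105**, 593–607.

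Frazier, D. T., Robert, C. P. & Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. *J. R. Statist. Soc. B* **82**, 421–44.

Gallant, A. R. & Long, J. R. (1997). Estimating stochastic differential equations efficiently by minimum chi-squared. *Biometrika* **84**, 125–41.

Lawless, C., Robert, C. P., Rousseau, J. & Ryder, R. J. (2023). Asymptotics of approximate Bayesian computation when summary statistics converge at heterogeneous rates. arXiv:2311.10080.

Li, W. & Fearnhead, P. (2018). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika* **105**, 301–18. arXiv:1609.07135.

Li, W., White, R. & Prangle, D. (2024). Optimal combination of composite likelihoods using approximate Bayesian computation with application to state-space models. arXiv:2404.02313.

Newey, W. K. & Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–55.

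Nguyen, H. D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

Nott, D. J., Fan, Y., Marshall, L. & Sisson, S. A. (2014). Approximate Bayesian computation and Bayes' linear analysis: toward high-dimensional ABC. *J. Comp. Graph. Statist.* **23**, 65–86.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Prob. Theory Rel. Fields* **166**, 1175–94.

Thornton, S., Li, W. & Xie, M. (2017). An effective likelihood-free approximate computing method with statistical inferential guarantees. arXiv:1705.10347.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1–230.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

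Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
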